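\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ber}{\mathrm{Ber}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\hmm}{\widehat{m}}
\newcommand{\Dp}{D_{\mathrm{pair}}}

\title{Optimal Stopping Times for Fairness Audits by Betting,\\ with Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

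\begin{document}
\maketitle

\begin{abstract}
We give a sequential test of whether a model's bounded predictions have the same mean in $J\geq2$ independently sampled groups. The test has level $\alpha$ under continuous monitoring, even if the common mean drifts. Let $D$ be the Kullback--Leibler distance from the unknown alternative to the null, and let $\ell=\log(1/\alpha)+\log\log(e^e+J/D)$. We prove that the expected stopping time is at most $(\ell+CJ^{3/4}\ell^{1/4})/D+C$ for a universal constant $C$. The bound is nonasymptotic and covers all distributions on $[0,1]$. The leading constant one cannot be improved, and neither can the exponent $3/4$. In particular, we determine the minimax expected stopping time over $\{D\geq D_0\}$ up to universal constants, jointly in $J$, $\alpha$ and $D_0$. This strengthens the main guarantee of Chugg, Cortes-Gomez, Wilder and Ramdas. With two groups, the test can be twice as fast as any strategy that bets on paired differences. With many groups, the cost of not knowing the alternative is sublinear in $J$.
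\end{abstract}

{\small\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

A model that scores loan applicants or patients may come to treat some groups worse than others while it is in use. An auditor who watches its outputs wants to notice this quickly and to raise false alarms rarely. Chugg, Cortes-Gomez, Wilder and Ramdas~\cite{chugg} cast this task as a sequential test of
\[
H_0:\text{all groups have the same mean prediction},\qquad H_1:\text{they do not}.
\]
Their test bets on the difference between the predictions for two groups. If the level is $\alpha$ and the means differ by $\Delta$, their main result \cite[Proposition 1]{chugg} bounds its stopping time $\tau$ by
\begin{equation}\label{eq:old}
\E[\tau]\lesssim\frac1{\Delta^2}\log\Big(\frac1{\Delta^2\alpha}\Big).
\end{equation}
For more groups they run pairwise tests and take a union bound.

There are four sources of slack here. The constant is large, $\Delta^2$ can understate the information in the data, $\log(1/\Delta^2)$ should be an iterated logarithm, and evidence is not pooled across groups. The first three are now well understood for a single stream with a known null mean, such as the stream of differences. But an audit has several independent streams whose common mean is unknown, and reducing them to differences loses information. We treat the full problem.

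\textbf{Contributions.}
Let $J$ be the number of groups and $D$ the Kullback--Leibler distance from the alternative to the null. Put $\ell=\log(1/\alpha)+\log\log(e^e+J/D)$.
\begin{enumerate}
\item Our main result, Proposition~\ref{prop:main}, gives a betting test for which
\[
\E[\tau]\leq\frac{\ell+C\min\{J\log(2+\ell/J),\;J^{3/4}\ell^{1/4}\}}{D}+C
\]
under every alternative, with $C$ universal. The variances may vanish or differ arbitrarily, and the means may be arbitrarily close to $0$ or $1$.
\item When $J=o(\ell)$, the bound is $(1+o(1))\ell/D$ uniformly over alternatives, and this constant is optimal. For $J=2$, the rate $D$ is at least the best rate available from paired differences, and can be twice as large.
\item We prove that the exponent $3/4$ is optimal among all sequential tests. With $L=\log(1/\alpha)$, the minimax expected stopping time over $\{D\geq D_0\}$ has order $1+(L+J^{3/4}L^{1/4})/D_0$, with no logarithmic gap (Proposition~\ref{prop:lower}).
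\end{enumerate}

To see how the test works, picture a skeptic who names a reference value $m$ and bets, group by group, on whether the next prediction will fall above or below it. If her signed stakes add up to zero, she cannot expect to profit from a fair model, whatever its common mean is. The best bet of this kind earns exactly $D$ per round. She can locate it in about $J/D$ rounds, which is affordable when $J$ is small. When $J$ is large she must act before she has learned much about any one group. She then places many small, nearly unbiased stakes, and reduces them on groups that look noisy.

\textbf{Additional Related Work.}
The test of \cite{chugg} builds on Shekhar and Ramdas~\cite{shekhar}. For one bounded stream, Waudby-Smith, Sandoval and Jordan~\cite{wsj} and Agrawal, Ram and Ramdas~\cite{arr} attain the optimal constant as $\alpha\to0$. The latter also extend Farrell's iterated-logarithm lower bound~\cite{farrell}. The sharpest one-stream result we know is that of Orabona~\cite{orabona}, which gives the exact leading term, including the iterated logarithm, uniformly over alternatives. We compare with it in Section~\ref{sec:test}.

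For several streams, the two-group version of $D$ appears in best-arm identification~\cite{ajg,jourdan}, where likelihood-ratio rules are first-order optimal for a fixed iid instance as $\alpha\to0$. The closest auditing work is that of Bharti, Pal and Sulam~\cite{bharti}, who pool $J$ streams with known null mean zero. Their bound for the product of the wealths contains a term $(J/\Delta_s)\log(J/\Delta_s)$, where $\Delta_s$ is the sum of the squared means. Product payoffs of the kind we use were developed for testing equality of \emph{distributions} by Turner, Ly and Gr\"unwald~\cite{turner}; see also Ramdas~\cite{ramdas}. Lemma~\ref{lem:dual} is a several-sample form of the duality of Honda and Takemura~\cite{honda}. Finally, the exponent $3/4$ is known from fixed-sample closeness testing of discrete distributions in Hellinger distance~\cite{dk,dkw}. Our lower bound borrows from that literature the idea of hiding rare informative symbols among frequent uninformative ones~\cite{batu,dk}.

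\section{Preliminaries}

We write $C$ for a positive numerical constant that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide only such constants.

\textbf{Fairness.}
As in \cite{chugg}, a model $\varphi$ with values in $[0,1]$ is fair with respect to conditions $\xi_1,\dots,\xi_J$ if $\E[\varphi(X)\mid\xi_j]$ does not depend on $j$. Statistical parity and equality of opportunity are special cases.

\textbf{Problem Formulation.}
In round $t$ the auditor samples one individual from each group and sees the predictions $Y_t^1,\dots,Y_t^J\in[0,1]$. Let $\cF_t$ be generated by the first $t$ rounds. The hypotheses are as follows.
\begin{itemize}
\item $H_0$: for each $t$, given $\cF_{t-1}$, the variables $Y^1_t,\dots,Y_t^J$ are independent and have the same mean. Their laws and their common mean may depend on $t$ and on the past.
\item $H_1$: the rounds are iid with law $P=P_1\otimes\dots\otimes P_J$, and the means $\mu_j$ of the $P_j$ are not all equal.
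\end{itemize}
A level-$\alpha$ sequential test is a stopping time $\tau\geq1$, the time of rejection, with $\Pr(\tau<\infty)\leq\alpha$ under $H_0$. It has power one if $\tau<\infty$ almost surely under $H_1$. Under $H_1$ we write $Y^j$ for a fresh draw from $P_j$ and $\sigma_j^2$ for its variance, and we define
\[
D=D(P)=\inf\Big\{\sum_{j=1}^J\KL(P_j\|Q_j):\ Q_1,\dots,Q_J\text{ are laws on $[0,1]$ with a common mean}\Big\}.
\]
Pinsker's inequality gives $D\geq2\min_m\sum_j(\mu_j-m)^2>0$. For two groups this reads $D\geq\Delta^2$.

\textbf{Martingales and mixtures.}
If $(\cK_t)$ is a nonnegative supermartingale with $\cK_0\leq1$, then $\Pr(\exists t:\cK_t\geq1/\alpha)\leq\alpha$ by Ville's inequality~\cite{ville}. Countable sums of nonnegative supermartingales with summable initial values are supermartingales. We may therefore divide one unit of capital among countably many bettors and monitor their total wealth.

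\section{Methods}

Section~\ref{sec:bets} introduces the payoffs. Sections~\ref{sec:few} and~\ref{sec:many} describe two families of bettors, suited to few and to many groups. Section~\ref{sec:test} combines them, and Section~\ref{sec:lower} gives lower bounds. The proofs are in Appendix~\ref{app}.

\subsection{Betting on all groups at once}\label{sec:bets}

\begin{definition}
A \emph{bet} is a tuple $f=(f_1,\dots,f_J)$ of affine functions on $[0,1]$ with $f_j\geq-1$ and $\sum_jf_j\equiv0$. Its payoff in round $t$ is $S_t(f)=\prod_j(1+f_j(Y_t^j))$. The set of bets is denoted by $\cB$.
\end{definition}

Suppose that $H_0$ holds, with common conditional mean $m_t$, and that $f$ is chosen using $\cF_{t-1}$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:valid}
\E[S_t(f)\mid\cF_{t-1}]=\prod_j\big(1+f_j(m_t)\big)\leq1 .
\end{equation}
The numbers $B_j(f)=2+f_j(0)+f_j(1)$ add up to $2J$ and satisfy $0\leq1+f_j\leq B_j(f)$. Hence $\cB$ is a compact polytope, and $S_t(f)\leq2^J$. Under $H_1$, the growth rate of a bet is $\Phi(f)=\sum_j\E\log(1+f_j(Y^j))$.

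\begin{lemma}\label{lem:dual}
We have $D=\max_{f\in\cB}\Phi(f)$. Any maximizer has the form $f_j^*(y)=\lambda_j^*(y-m^*)$ with $m^*\in[0,1]$. With $B_j=B_j(f^*)$, it satisfies
\[
B_j\geq1,\qquad\sum_j|\lambda_j^*|\leq2J,\qquad\sum_jB_j^{-2}\,\E f_j^*(Y^j)^2\leq2D .
\]
\end{lemma}

\subsection{Few groups}\label{sec:few}

A natural way to find $f^*$ is to spread capital over a grid of bets, as in universal portfolios~\cite{cover}. However, the right spacing differs from group to group. We learn the spacings from an initial sample, so that only the length of that sample must be guessed. Weights in the style of Robbins~\cite{robbins} then charge a single iterated logarithm for all groups together.

Put $x(y)=(1-y,y)^\top$ and $\theta(f_j)=(f_j(0),f_j(1))^\top$, so that $f_j(y)=\theta(f_j)^\top x(y)$. There is one \emph{grid bettor} for each pair of integers $k,r\geq1$ and each $z=(z_1,\dots,z_J)\in(\mathbb Z^2)^J$. Her initial capital is
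\begin{equation}\label{eq:capital}
W_{k,r,z}=\frac{1}{8k\log^2(k+1)}\cdot\frac1{r(r+1)}\cdot\prod_{j=1}^J\prod_{i=1}^2\frac1{3(1+|z_{ji}|)^2}.
\end{equation}
She watches the first $n=2^k$ rounds, computes $M_j=I+\sum_{t\leq n}x(Y_t^j)x(Y_t^j)^\top$, and forms the cell
\begin{equation}\label{eq:cell}
\big\{f\in\cB:\ 3rM_j^{1/2}\theta(f_j)\in z_j+[0,1]^2\text{ for all }j\big\}.
\end{equation}
If the cell is empty, she never bets. Otherwise she takes its lexicographically first point $\widetilde f$ and plays $(1-1/r)\widetilde f$ in every later round.

\subsection{Many groups}\label{sec:many}

The grid bettors' guarantee contains a term $J/D$, which is too large when $J\gg\ell$. The second family removes it. Call a slope $\lambda$ \emph{admissible at} $m\in[0,1]$ if $\lambda\geq-1/2$ and $\lambda m\leq1/2$. This ensures that $\lambda(y-m)\geq-1/2$ for all $y\in[0,1]$.

\textbf{The learner.}
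Fix an integer $n\geq1$, a small number $\eps\in(0,1/16]$ and a target $R>0$. Put $\delta=10^{-3}$ and $\Lambda=\eps^{-3/2}$. The learner reads $9n$ rounds and splits them into six disjoint blocks.

Three blocks have length $2n$. They give three estimates $V_j,V_j',V_j''$ of $n\sigma_j^2$, each equal to half the sum of the squared differences over $n$ disjoint pairs of observations from group $j$. The other three blocks have length $n$. The first gives the sum $A_j$ of the observations from group $j$. The last two give functions $G_j$ and $G_j'$ of the form
\begin{equation}\label{eq:G}
(\lambda,m)\mapsto\sum_{t\in\text{block}}\log\big(1+\lambda(Y_t^j-m)\big).
\end{equation}

For $s\in[0,1]$ define
\[
w_j(s)=\max\big\{\lambda\in[0,\Lambda]:\lambda s\leq\tfrac12,\ G_j(\lambda,s)\geq\log\delta\big\},\qquad
\omega_j(s)=\frac{\eps^2\,(1\vee w_j(s))}{1+V_j}.
\]
Thus $w_j(s)$ is the largest slope that would not have lost much money. Let $\hs$ be the smallest $s\in[0,1]$ with
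\begin{equation}\label{eq:shat}
\sum_j\omega_j(s)^2\,V_j'V_j''\leq R,
\end{equation}
and let $\hs=1$ if there is none. This makes the weights $\omega_j(\hs)$ as large as the estimated noise allows. For each $m\in[0,1]$ the learner forms a small slope and a large slope:
\begin{align*}
\beta_j(m)&=\tfrac1{24}\,\clip\big(\omega_j(\hs)(A_j-nm)\big),\\
\gamma_j(m)&=\tfrac12\arg\max\big\{G_j'(\lambda,m)-\eps\lambda/2:\ \lambda\in\{0,\Lambda,2\Lambda,4\Lambda,\dots\},\ \lambda m\leq\tfrac12\big\}.
\end{align*}
Here $\clip$ truncates to $[-1,1]$, and ties go to the largest maximizer. The output is $\hl_j(m)=(\beta_j(m)+\gamma_j(m))/2$. Lemma~\ref{lem:shape} shows that $\hl_j$ is nonincreasing, with $\hl_j(0)\geq0\geq\hl_j(1)$. We write $\hl_j(m\pm)$ for its one-sided limits, with $\hl_j(0-)=\hl_j(0)$ and $\hl_j(1+)=\hl_j(1)$.

\textbf{Balancing the slopes.}
The slopes of a bet must add up to zero. Solving $\sum_j\hl_j(m)=0$ for $m$ would make $m$ depend on the learner's own data. We avoid this by running three learners on disjoint data and relying on the order of their roots, a device in the spirit of~\cite{hulc}. For $i=1,2,3$ let $m^{(i)}=\sup\{m:\sum_j\hl_j^{(i)}(m)\geq0\}$, and put $\hmm=m^{(2)}$. If $m^{(1)}\leq\hmm\leq m^{(3)}$, then
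\[
\sum_j\hl_j^{(1)}(\hmm+)\leq0\leq\sum_j\hl_j^{(3)}(\hmm-).
\]
In that case a \emph{stage bettor} takes a convex combination $\lambda$ of these two slope vectors with $\sum_j\lambda_j=0$. She plays the bet $f_j(y)=\lambda_j(y-\hmm)$ for the next $n$ rounds. If the roots are in any other order, she does not bet. The whole stage lasts $28n$ rounds.

\textbf{The schedule.}
Stages $k=1,2,\dots$ run one after another, with parameters
\begin{equation}\label{eq:schedule}
n_k=\lceil1.05^k\rceil,\quad\ell_k=\log\frac{4k(k+1)}\alpha,\quad\eps_k=\min\Big\{\eps_0,\Big(\frac{\ell_k}J\Big)^{1/4}\Big\},\quad R_k=2C_1\ell_k .
\end{equation}
The numerical constants $\eps_0$ and $C_1$ come from Lemma~\ref{lem:learner}. Stage $k$ has two bettors, each with capital $1/(4k(k+1))$. One uses the observations $Y_t^j$ and the other uses $1-Y_t^j$.

\subsection{The test and its stopping time}\label{sec:test}

\begin{algorithm}[h]
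\caption{Auditing $J$ groups at level $\alpha$}\label{alg}
\begin{algorithmic}
\State Give the grid bettors and the stage bettors their initial capital
\For{$t=1,2,\dots$}
\State Each bettor chooses her bet $f$ (an idle bettor chooses $f=0$)
\State Observe $Y_t^1,\dots,Y_t^J$ and multiply each bettor's wealth by her payoff $S_t(f)$
\State \textbf{Reject} and stop if the total wealth $\cK_t$ is at least $1/\alpha$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the two families. The following is our main result.

\begin{proposition}\label{prop:main}
There is a universal constant $C$ such that, for every $J\geq2$ and $\alpha\in(0,1)$, Algorithm~\ref{alg} is a level-$\alpha$ test of $H_0$ with power one, and under every alternative
\begin{equation}\label{eq:main}
\E[\tau]\leq\frac{\ell+C\min\{J\log(2+\ell/J),\;J^{3/4}\ell^{1/4}\}}{D}+C,
\end{equation}
where $\ell=\log(1/\alpha)+\log\log(e^e+J/D)$.
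\end{proposition}

Consider first $J=2$, the setting of \eqref{eq:old}. Since $\Delta^2\leq D\leq\log4$, we obtain
\[
\E[\tau]\leq\frac{\ell+C\log(2+\ell)}D\leq\frac{\ell_\Delta+C\log(2+\ell_\Delta)}{\Delta^2},\qquad\ell_\Delta=\log\frac1\alpha+\log\log\Big(e^e+\frac2{\Delta^2}\Big).
\]
To compare with later work, put $\Dp=\max_{|\lambda|\leq1}\E\log(1+\lambda(Y^1-Y^2))$. Any test built from the payoffs $1+\lambda_t(Y_t^1-Y_t^2)$ has $\E[\tau]\geq\log(1/\alpha)/\Dp$~\cite{wsj,arr}. We have
\[
\Dp\leq D\leq2\Dp .
\]
The first inequality is the Donsker--Varadhan inequality. The second follows from Lemma~\ref{lem:dual}, because $(1+f_1(y))(1-f_1(y'))\leq(1+\frac12(f_1(y)-f_1(y')))^2$ and the slope of $f_1$ lies in $[-2,2]$. The factor two is attained at every gap: constant scores $(1\pm\Delta)/2$ give $\Dp=\log(1+\Delta)$ and, using $f_1(y)=2y-1$, $D=2\log(1+\Delta)$.

Applied to the differences, Orabona's test~\cite{orabona} has leading term $(\log(1/\alpha)+\log\log(e\vee1/|\lambda^\circ|))/\Dp$, where $\lambda^\circ$ attains $\Dp$. His iterated logarithm can be smaller than ours when the variances vanish. Running both tests at level $\alpha/2$ retains the better of the two guarantees.

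For many groups, suppose that half of the means equal $\mu$ and the other half equal $\mu+\Delta$. Then $D\geq J\Delta^2/2$, and for $J\geq\ell$ the bound \eqref{eq:main} is at most of order $1+(\ell/J)^{1/4}/\Delta^2$. The pairwise guarantee in \cite[Proposition 4]{chugg} is $\Delta^{-2}\log(J/(\Delta^2\alpha))$, which grows with $J$.

\subsection{Lower bounds}\label{sec:lower}

Experience with chi-squared tests suggests that $J$ groups should cost $\sqrt J$. The true cost is higher, because groups with larger variances can mask the ones that carry the information. Parts (i) and (ii) below are classical, and (ii) is Farrell's bound~\cite{farrell} in our setting. Part (iii) is the new statement.

\begin{proposition}\label{prop:lower}
Let $J\geq2$, $\alpha\leq1/2$ and $L=\log(1/\alpha)$. Let $\tau$ be any sequential test that has level $\alpha$ under the iid members of $H_0$.
\begin{enumerate}
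\item[(i)] Under every alternative, $\E[\tau]\geq L/D$.
\item[(ii)] Along a sequence of alternatives with $D\to0$, we have $\limsup D\,\E[\tau]/\log\log(1/D)\geq1-\alpha$.
\item[(iii)] For all $0<D_0\leq J/3$,
\[
\inf_\tau\ \sup_{P:\,D(P)\geq D_0}\E_P[\tau]\ \asymp\ 1+\frac{L+J^{3/4}L^{1/4}}{D_0}.
\]
The upper bound is attained by a betting test that is valid under all of $H_0$.
\end{enumerate}
\end{proposition}

\section{Summary}

One betting test detects unequal means among any number of bounded streams at the exact information rate $D$. Its cost for adapting to the alternative is one iterated logarithm and a term that grows as $J^{3/4}$. In the worst case, no test can avoid either cost.

\textbf{Limitations.}
Our payoffs use the conditional independence of the groups within a round. The paired payoff of \cite{chugg} does not need this, so it remains the appropriate choice for matched samples. The constant $C$ is large and the mixture is infinite, so the result concerns sample size and we make no claim of computational efficiency. We do not prove that the remainder $J\log(2+\ell/J)$ is sharp. Nor do we prove that the iterated logarithm is needed inside $J^{3/4}\ell^{1/4}$ when $D$ is unknown.

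\appendix

\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:dual}}

If $Q_1,\dots,Q_J$ have a common mean, then \eqref{eq:valid} and the Donsker--Varadhan inequality give $\Phi(f)\leq\sum_j\KL(P_j\|Q_j)$. Hence $\Phi\leq D$ on $\cB$.

The function $\Phi$ is concave and upper semicontinuous, and $\Phi(0)=0$. So it has a maximizer $f^*$, and $h_j=1+f_j^*$ is positive $P_j$-almost surely. Move from $f^*$ towards any $f\in\cB$ and apply Fatou's lemma to the difference quotients. This gives
\begin{equation}\label{eq:foc}
\sum_j\E\frac{1+f_j(Y^j)}{h_j(Y^j)}\leq J .
\end{equation}
Put $a_j=\E[(1-Y^j)/h_j(Y^j)]$ and $a_j'=\E[Y^j/h_j(Y^j)]$. The bet $1+f_j(y)=J(1-y)\ind\{j=i\}+Jy\ind\{j=i'\}$ in \eqref{eq:foc} gives $a_i+a'_{i'}\leq1$ for all $i,i'$. With $m^*=\max_ja_j'$, we thus have $a_j\leq1-m^*$ and $a_j'\leq m^*$. Therefore
\[
1=h_j(0)a_j+h_j(1)a_j'\leq h_j(m^*).
\]
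Since $\sum_jh_j(m^*)=J$, equality holds for every $j$, so $f_j^*(y)=\lambda_j^*(y-m^*)$. The measure
\[
Q_j=h_j^{-1}P_j+(1-m^*-a_j)\delta_0+(m^*-a_j')\delta_1,
\]
where $\delta_y$ is the point mass at $y$, is a probability measure with mean $m^*$. It satisfies $dP_j/dQ_j\leq h_j$, and so $D\leq\Phi(f^*)$.

We have $B_j\geq h_j(m^*)=1$ and $|\lambda_j^*|=|h_j(1)-h_j(0)|\leq B_j$, so $\sum_j|\lambda_j^*|\leq2J$. Finally, \eqref{eq:foc} with $f=0$ gives $D\geq\sum_j\E[\log h_j+1/h_j-1]$. The last claim follows because
\[
\log h+\frac1h-1=\int_1^h\frac{s-1}{s^2}\,ds\geq\frac{(h-1)^2}{2(1\vee h)^2}.\tag*{$\square$}
\]

\subsection{Analysis of the grid bettors}

\begin{lemma}\label{lem:grid}
Under every alternative, Algorithm~\ref{alg} satisfies $D\,\E[\tau]\leq\ell+CJ\log(2+\ell/J)$.
\end{lemma}

\begin{proof}
Since $D\leq J\log2$, the integer $k=\lceil\log_2(J/D)\rceil$ is at least one. With $n=2^k$ we have $J\leq nD\leq2J$. We follow one bettor, whose indices $r,z$ are $\cF_n$-measurable.

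\emph{Choice of the bettor.} Let $x_j=x(Y^j)$ for a fresh draw $Y^j$, and put
\[
U=D^{-1}\sum_j\E[x_j^\top M_j^{-1}x_j\mid\cF_n].
\]
We bound $\E U$ by the standard leave-one-out argument (see~\cite{mourtada}). Since $x_jx_j^\top\preceq I\preceq M_j$, we have $M_j^{-1}\preceq2(M_j+x_jx_j^\top)^{-1}$. The quadratic forms of $(M_j+x_jx_j^\top)^{-1}$ at the $n+1$ sample vectors are exchangeable and add up to at most $2$. Hence $\E[x_j^\top M_j^{-1}x_j]\leq4/(n+1)$, and $\E U\leq4$. Take $r=\lceil(2+U)(2+\ell/J)\rceil$ and $z_j=\lfloor3rM_j^{1/2}\theta(f_j^*)\rfloor$, so that the cell \eqref{eq:cell} contains $f^*$.

\emph{Growth rate.} Put $u=(r-1)(\widetilde f-f^*)$. Then $\|M_j^{1/2}\theta(u_j)\|_2\leq\sqrt2/3\leq1/2$. Since $M_j\succeq I$, this gives $|u_j|\leq1/2$ on $[0,1]$, so both $u$ and $-u$ are bets. Conditionally on $\cF_n$, Cauchy--Schwarz gives $\sum_j\E u_j(Y^j)^2\leq DU/4$. Therefore
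\[
\Phi(u)+\Phi(-u)=\sum_j\E\log\big(1-u_j(Y^j)^2\big)\geq-DU/2 .
\]
As $\Phi(-u)\leq D$, we get $\Phi(u)\geq-D(1+U/2)$. The bet played is $(1-1/r)f^*+u/r$. By concavity, its growth rate $\Phi_0$ satisfies
\[
\Phi_0\geq D\Big(1-\frac{2+U}r\Big)\geq D\Big(1+\frac J{J+\ell}\Big)^{-1}.
\]

\emph{Initial capital.} Write $\theta_j=\theta(f_j^*)$. Then $\E[\theta_j^\top M_j\theta_j]\leq2B_j^2+n\E f_j^*(Y^j)^2$. Jensen's inequality and Lemma~\ref{lem:dual} give
\[
\sum_j\E\log(1+\theta_j^\top M_j\theta_j)\leq2\sum_j\log B_j+J\log(3+2nD/J)\leq J\log28 .
\]
Also $|z_{ji}|\leq1+3r(\theta_j^\top M_j\theta_j)^{1/2}$ and $\E\log r\leq C+\log(2+\ell/J)$. Substituting in \eqref{eq:capital},
\begin{align*}
\E\log\frac1{\alpha W_{k,r,z}}&\leq\log\frac1\alpha+\log k+2\log\log(k+1)+CJ\log(2+\ell/J)\\
&\leq\ell+CJ\log(2+\ell/J).
\end{align*}
The second line uses $\log(1/\alpha)+\log k\leq\ell+C$ and $\log\log(k+1)\leq C+\log\ell\leq CJ\log(2+\ell/J)$.

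\emph{Stopping time.} Given $\cF_n$, this bettor's log-wealth is a random walk with drift $\Phi_0$. Its increments are bounded, and they are at most $J\log2$. The test has stopped once her wealth reaches $1/\alpha$. By Wald's identity,
\[
\E[\tau\mid\cF_n]\leq n+\frac{\log(1/(\alpha W_{k,r,z}))+J\log2}{\Phi_0}.
\]
Take expectations, and use $nD\leq2J$ and $J\ell/(J+\ell)\leq J$.
\end{proof}

\subsection{Analysis of the stage bettors}

\begin{lemma}\label{lem:shape}
For any data, each $\omega_j$ is continuous and nonincreasing, and $\omega_j\leq\eps^{1/2}$. Each $\hl_j$ is bounded and nonincreasing, $\hl_j(m)$ is admissible at $m$, and $\hl_j(0)\geq0\geq\hl_j(1)$.
\end{lemma}

\begin{proof}
By concavity of $G_j$ in $\lambda$, the set defining $w_j(s)$ is the interval $[0,w_j(s)]$. It shrinks as $s$ grows and has a closed graph, so $w_j$ is nonincreasing and upper semicontinuous. Since $G_j(0,s)=0>\log\delta$, any $0\leq\lambda<w_j(s)$ satisfies both constraints strictly. This gives lower semicontinuity. Also $\omega_j\leq\eps^2\Lambda=\eps^{1/2}$.

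The maximizer defining $\gamma_j$ exists and is bounded in $m$, because $G_j'(\lambda,m)\leq n\log(1+\lambda)$. Let $\lambda$ and $\lambda'$ be the maximizers at $m<m'$, and suppose that $\lambda<\lambda'$. Then both are feasible at both points. The mixed derivative of $\log(1+\lambda(y-m))$ in $\lambda$ and $m$ is $-(1+\lambda(y-m))^{-2}<0$. So the advantage of $\lambda'$ over $\lambda$ is at least as large at $m$ as at $m'$, contradicting the choice of $\lambda$. Thus $\gamma_j$ is nonincreasing. The remaining claims follow from the definitions, $0\leq A_j\leq n$ and $\gamma_j(1)=0$.
\end{proof}

The next lemma is the main step. Let $G_j^*$ be the function \eqref{eq:G} for a further block of $n$ rounds, disjoint from the learner's data.

\begin{lemma}\label{lem:learner}
There are numerical constants $\eps_0\in(0,1/16]$ and $C_1,C_2\geq1$ with the following property. Suppose that the alternative has $m^*\leq1/2$ and that
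\begin{equation}\label{eq:cond}
\eps\leq\eps_0,\qquad R\geq C_1(1+\eps^4J),\qquad\eps^3nD\geq C_2R .
\end{equation}
Then for every fixed $m\in[0,1]$,
\[
\Pr\Big(\sum_jG_j^*(\hl_j(m),m)\geq R\Big)\geq\frac{23}{24}.
\]
\end{lemma}

\begin{proof}
In this proof the constants $C$ may depend on $\delta=10^{-3}$ but not on $\eps_0,C_1,C_2$. We take $\eps_0$ small and $C_1,C_2$ large in terms of them. We drop the argument $m$ from $G_j',G_j^*,\beta_j,\gamma_j,\hl_j$, and we write
\[
d_j=n(\mu_j-m),\qquad v_j=n\sigma_j^2,\qquad g_j(\lambda)=\E G_j^*(\lambda).
\]
We twice use the following consequence of Markov's inequality. For constants $a_j\geq0$ and events $E_j$,
\begin{equation}\label{eq:half}
\min_j\Pr(E_j)\geq1-p\quad\Longrightarrow\quad\Pr\Big(\sum_ja_j\ind_{E_j}\geq\frac12\sum_ja_j\Big)\geq1-2p .
\end{equation}

\textbf{Step 1: comparison slopes.}
Let $\lambda_j$ maximize $g_j(\lambda)-\eps|\lambda|$ over the slopes admissible at $m$, and let $\pi_j\geq0$ be the maximum. We first show that $\sum_j\pi_j$ is large.

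Put $h_j=1+f_j^*/2\geq1/2$. Then $h_j(y)/h_j(m)=1+\lambda_j'(y-m)$, where $\lambda_j'=\lambda_j^*/(2h_j(m))$ lies between $0$ and $\lambda_j^*$. Setting $y=0$ shows that $\lambda_j'm\leq1$. Since $f_j^*(1)\geq-1$ and $m^*\leq1/2$, we have $\lambda_j^*\geq-2$. So $\lambda_j'/4$ is admissible. Moreover, $\sum_j\log h_j(m)\leq0$, whence $\sum_jg_j(\lambda_j')\geq n\Phi(f^*/2)\geq nD/2$. By concavity, Lemma~\ref{lem:dual} and \eqref{eq:cond},
\begin{equation}\label{eq:pi}
\sum_j\pi_j\geq\sum_j\big(g_j(\lambda_j'/4)-\eps|\lambda_j'|/4\big)\geq\frac{nD}8-\eps J\geq\Big(\frac{C_2}8-1\Big)\frac R{\eps^3}.
\end{equation}
Split this sum as $\Pi_{\rm small}+\Pi_{\rm large}$, according to whether $\lambda_j\leq\Lambda$ or $\lambda_j>\Lambda$.

Optimality gives $\lambda_jg_j'(\lambda_j)\geq0$, where $g_j'$ is the derivative of $g_j$. With $X=Y^j-m$ we have
\[
\E\frac1{1+\lambda_jX}=1-\frac{\lambda_jg_j'(\lambda_j)}n,\qquad d_j=g_j'(\lambda_j)+n\lambda_j\E\frac{X^2}{1+\lambda_jX}.
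\]
Together with $g_j(\lambda)\leq\lambda d_j$, these identities give
\begin{equation}\label{eq:comp}
\E\frac1{1+\lambda_jX}\leq1,\qquad|d_j|\geq\frac{|\lambda_j|v_j}{1+|\lambda_j|},\qquad\pi_j\leq|\lambda_j|(|d_j|-\eps).
\end{equation}

\textbf{Step 2: the large slopes.}
Fix $j$ and an admissible $\lambda\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$. Note that $\eps\lambda\geq\lambda^{1/3}$. Put $Z=\log(1+\lambda X)$ and $b=\log(1+\lambda)$, so that $|Z|\leq b$. We have
\[
\log(1+\lambda X/2)=Z/2+\log\cosh(Z/2),\qquad|\log(1+\lambda X/2)|\leq|Z|,
\]
and $Z^2\leq Cb\log\cosh(Z/2)$. Thus $H=g_j(\lambda/2)-g_j(\lambda)/2$ satisfies $n\E Z^2\leq CbH$.

The variable $G_j'(\lambda)/2-G_j^*(\lambda/2)$ is a sum of independent terms bounded by $b$. It has mean $-H\leq0$ and variance at most $CbH$. By Bernstein's inequality, it exceeds $a>0$ with probability at most $e^{-a/(Cb)}$. Define
\[
\zeta_j=\sup_\lambda\big(G_j'(\lambda)/2-G_j^*(\lambda/2)-\eps\lambda/4\big)_+,
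\]
where the supremum is over these $\lambda$, and is zero if there are none. Then
\[
\E\zeta_j\leq\sum_\lambda C\log(1+\lambda)\exp\Big(-\frac{\lambda^{1/3}}{C\log(1+\lambda)}\Big)\leq C\Lambda^{-3}\leq C\eps^4 .
\]
By the definition of $\gamma_j$, we have $G_j^*(\gamma_j)\geq\frac12\max_\lambda(G_j'(\lambda)-\eps\lambda/2)-\zeta_j$. This maximum includes $\lambda=0$, so it is nonnegative.

Suppose that $\lambda_j>\Lambda$, and take the grid point $\lambda\in(\lambda_j/2,\lambda_j]$. Concavity gives $g_j(\lambda)-\eps\lambda\geq\pi_j/2$, and in particular $g_j(\lambda)\geq\lambda^{1/3}$. Since $g_j$ is nondecreasing on $[0,\lambda_j]$, we also have $H\leq g_j(\lambda)/2$. By Chebyshev's inequality,
\[
\Pr\big(G_j'(\lambda)<g_j(\lambda)/2\big)\leq Cb/g_j(\lambda)\leq C\lambda^{-1/3}\log(1+\lambda)\leq\delta .
\]
Outside this event, $G_j'(\lambda)-\eps\lambda/2\geq\pi_j/4$. Now apply \eqref{eq:half} to these groups, and Markov's inequality to $\sum_j\zeta_j$. With probability at least $1-3\delta$,
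\begin{equation}\label{eq:large}
\sum_jG_j^*(\gamma_j)\geq\Pi_{\rm large}/16-R .
\end{equation}

\textbf{Step 3: the weights create little noise.}
Call $j$ \emph{regular} if $v_j\leq\eps^{-1/4}(1+V_j)$. For regular $j$ and all $s$,
\begin{equation}\label{eq:reg}
\omega_j(s)\leq\eps^{1/2},\qquad\omega_j(s)v_j\leq\eps^{1/4}.
\end{equation}
The variable $V_j$ has mean $v_j$ and is a sum of independent terms in $[0,1]$. So $\E V_j^2\leq v_j+v_j^2$ and $\Pr(V_j\leq v_j/2)\leq e^{-v_j/8}$. An irregular $j$ has $v_j>\eps^{-1/4}$ and $V_j\leq v_j/2$. It follows that
\begin{equation}\label{eq:irreg}
(1+v_j^2)\,\Pr(j\text{ irregular})\leq C\eps^4,\qquad\E\frac{v_j^2}{(1+V_j)^2}\leq C .
\end{equation}

Let $s_j=\mu_j-\sigma_j^2/12\in[0,1]$. For $\lambda\geq1$ and $-1\leq u\leq\lambda$,
\[
\sqrt{1+u}=1+\frac u2-\frac{u^2}{2(1+\sqrt{1+u})^2}\leq1+\frac u2-\frac{u^2}{12\lambda}.
\]
If also $\lambda s_j\leq1/2$, this gives $\E\sqrt{1+\lambda(Y^j-s_j)}\leq1-\lambda\sigma_j^2/24$. By Markov's inequality, $\Pr(w_j(s_j)\geq\lambda)\leq\delta^{-1/2}e^{-\lambda v_j/24}$ for all $\lambda\geq1$. Hence $v_jw_j(s_j)\ind\{w_j(s_j)\geq1\}$ exceeds any $a>0$ with probability at most $\delta^{-1/2}e^{-a/24}$. Combining this with \eqref{eq:irreg}, we find that
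\[
T_j=\omega_j(s_j)v_j\quad\text{satisfies}\quad\E T_j^2\leq C\eps^4 .
\]
By Markov's inequality, \eqref{eq:irreg} and \eqref{eq:cond}, with probability at least $1-\delta$,
\begin{equation}\label{eq:T}
\sum_jT_j^2\leq R/8,\qquad\sum_{j\text{ irregular}}V_j'V_j''\leq R/4 .
\end{equation}

Define the noise level $N(s)=\sum_{j\text{ regular}}\omega_j(s)^2v_j^2$. It is continuous and nonincreasing. Condition on all the $G_j$ and $V_j$, and suppose that the first bound in \eqref{eq:T} holds. Then $N(1)\leq R/8$, so we may define
\[
s_-=\min\{s:N(s)\leq2R\},\qquad s_+=\min\{s:N(s)\leq R/4\}.
\]
The regular part of the sum in \eqref{eq:shat} has conditional mean $N(s)$. Its conditional variance is at most $\sum_{j\text{ regular}}\omega_j(s)^4(v_j+v_j^2)^2$, which is at most $N(s)$ by \eqref{eq:reg}. So it is within $R/4$ of $N(s)$ at both $s_-$ and $s_+$, except with probability $64/R\leq\delta$.

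On that event and \eqref{eq:T}, the inequality \eqref{eq:shat} holds at $s_+$. It fails at $s_-$ if $s_->0$, because then $N(s_-)=2R$. Hence $s_-\leq\hs\leq s_+$. So, with probability at least $1-2\delta$, we have \eqref{eq:T} and
\begin{equation}\label{eq:N}
N(\hs)\leq2R,\qquad\text{and}\qquad N(\hs)\geq R/4\ \text{ if }\hs>0 .
\end{equation}

\textbf{Step 4: the weights capture enough signal.}
Put $\rho_j(s)=\min\{\omega_j(s)d_j^2,|d_j|\}$ and $\rho(s)=\sum_{j\text{ regular}}\rho_j(s)$. We bound $\rho(\hs)$ from below in two cases.

Suppose first that $\hs>m$, and that \eqref{eq:T} and \eqref{eq:N} hold. The groups with $s_j\leq\hs$ contribute at most $\sum_jT_j^2\leq R/8$ to $N(\hs)$. The other regular groups therefore contribute at least $R/8$. Each of them has $s_j>m$, so $d_j\geq v_j/12$, and by \eqref{eq:reg},
\[
\rho_j(\hs)\geq\omega_j(\hs)v_j^2/144\geq\eps^{-1/2}\omega_j(\hs)^2v_j^2/144 .
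\]
Thus $\rho(\hs)\geq\eps^{-1/2}R/1152$.

If instead $\hs\leq m$, then $\rho(\hs)\geq\rho(m)$. We bound $\rho(m)$ without conditioning on $\hs$. Fix $j$ with $\lambda_j\leq\Lambda$ and $\pi_j>0$, and put $\bar\lambda_j=1\vee|\lambda_j|$. Let $E_j$ be the event that $j$ is regular, $1+V_j\leq(1+v_j)/\delta$, and $1\vee w_j(m)\geq\bar\lambda_j$. Each of the three conditions fails with probability at most $\delta$. The third can fail only if $\lambda_j>1$, and then we apply Markov's inequality to $e^{-G_j(\lambda_j,m)}$, whose mean is at most one by \eqref{eq:comp}.

By \eqref{eq:comp}, $|d_j|\geq\eps$ and $\bar\lambda_j|d_j|\geq|\lambda_j|v_j/2$. Using the first bound when $v_j\leq1$ and the second when $v_j>1$, we get $\bar\lambda_j|d_j|/(1+v_j)\geq\eps|\lambda_j|/4$. So on $E_j$,
\[
\omega_j(m)d_j^2\geq\frac{\delta\eps^2\bar\lambda_jd_j^2}{1+v_j}\geq\frac\delta4\eps^3|\lambda_jd_j|\geq\frac\delta4\eps^3\pi_j .
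\]
Also $|d_j|\geq\pi_j/\Lambda\geq\eps^3\pi_j$. By \eqref{eq:half}, $\rho(m)\geq\delta\eps^3\Pi_{\rm small}/8$ with probability at least $1-6\delta$.

Combining the cases, with probability at least $1-8\delta$,
\begin{equation}\label{eq:rho}
N(\hs)\leq2R\qquad\text{and}\qquad\rho(\hs)\geq\min\Big\{\frac{\eps^{-1/2}R}{1152},\ \frac\delta8\eps^3\Pi_{\rm small}\Big\}.
\end{equation}

\textbf{Step 5: the small slopes.}
Put $\Gamma_j=\beta_jd_j-2\beta_j^2(v_j+d_j^2/n)$. We have $1/(1+u)\leq1-u+2u^2$ for $u\geq-1/2$. So, given the learner's data, $\exp(-\sum_jG_j^*(\beta_j))$ has mean at most $\exp(-\sum_j\Gamma_j)$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:Gamma}
\sum_jG_j^*(\beta_j)\geq\sum_j\Gamma_j-\log(1/\delta).
\end{equation}

Let $\eta_j=A_j-n\mu_j$. These variables are independent of each other and of the weights, and $\eta_j$ has mean $0$ and variance $v_j$. We have $|\beta_j|\leq1/24$ and $|d_j|\leq n$, and $\beta_jd_j<0$ forces $|\eta_j|\geq|d_j|$. So $\Gamma_j\geq-|\eta_j|-v_j$ always. By \eqref{eq:irreg} and Markov's inequality, with probability at least $1-\delta$,
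\begin{equation}\label{eq:Girr}
\sum_{j\text{ irregular}}\Gamma_j\geq-R .
\end{equation}

Now condition on all the $G_j,V_j,V_j',V_j''$. Take a regular $j$, and abbreviate $\omega=\omega_j(\hs)$, $\rho_j=\rho_j(\hs)$, $d=d_j$, $v=v_j$ and $\eta=\eta_j$. Write $24\beta_j=p+q$, where
\[
p=\clip(\omega\eta),\qquad q=\clip(\omega(d+\eta))-p .
\]
Then $qd\geq0$ and $|q|\leq\min\{\omega|d|,2\}$, so $q^2(v+d^2/n)\leq3qd$. If $|\omega\eta|\leq1/2$, then $qd\geq\rho_j/2$. Using $(p+q)^2\leq2p^2+2q^2$, we get
\begin{align*}
24\,\Gamma_j&\geq\frac{qd}2-p^2\Big(v+\frac{d^2}n\Big)+pd\\
&\geq\frac{\rho_j}4-\frac{\rho_j}4\ind\{|\omega\eta|>\tfrac12\}-p^2\Big(v+\frac{d^2}n\Big)+pd .
\end{align*}
We bound the last three terms in conditional expectation, using \eqref{eq:reg}.
\begin{itemize}
\item We have $\Pr(|\omega\eta|>1/2)\leq4\omega^2v\leq4\eps^{1/4}$.
\item Since $\E p^2\leq\omega^2v$ and $d^2/n\leq\min\{d^2,|d|\}$, we have $\E p^2(v+d^2/n)\leq\omega^2v^2+\eps^{1/4}\rho_j$.
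\item If $\omega|d|>1$, then $\rho_j=|d|$ and $\E|pd|\leq\omega\sqrt v\,|d|\leq\eps^{1/4}\rho_j$.
\item If $\omega|d|\leq1$, then $\rho_j=\omega d^2$. Write $pd=\omega\eta d+(p-\omega\eta)d$. Since $|p-\omega\eta|\leq\omega^2\eta^2$,
\[
\E|(p-\omega\eta)d|\leq\sqrt\omega\cdot\omega v\cdot\sqrt\omega\,|d|\leq\eps^{1/4}(\omega^2v^2+\rho_j).
\]
The terms $\omega\eta d$ are independent across these groups and centered, with total variance at most $\eps^{1/4}\rho(\hs)$. So their sum has expected absolute value at most $1+\eps^{1/4}\rho(\hs)$.
\end{itemize}
By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{j\text{ regular}}\Gamma_j\geq\frac{\rho(\hs)}{96}-C\big(\eps^{1/4}\rho(\hs)+N(\hs)+1\big).
\]
Together with \eqref{eq:Gamma} and \eqref{eq:Girr}, this shows that with probability at least $1-3\delta$,
\begin{equation}\label{eq:small}
\sum_jG_j^*(\beta_j)\geq\rho(\hs)/100-C\big(N(\hs)+R\big).
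\end{equation}

\textbf{Step 6: conclusion.}
The bounds \eqref{eq:large}, \eqref{eq:rho} and \eqref{eq:small} hold together with probability at least $1-14\delta>23/24$. On that event, concavity gives
\[
2\sum_jG_j^*(\hl_j)\geq\frac{\Pi_{\rm large}}{16}+\frac1{100}\min\Big\{\frac{\eps^{-1/2}R}{1152},\ \frac\delta8\eps^3\Pi_{\rm small}\Big\}-CR .
\]
By \eqref{eq:pi}, one of $\Pi_{\rm large}$ and $\Pi_{\rm small}$ is at least $(C_2/8-1)R/(2\eps^3)$. The right side is therefore at least $2R$ once $\eps_0$ is small and $C_2$ is large.
\end{proof}

\begin{lemma}\label{lem:stage}
If \eqref{eq:cond} holds, then with probability at least $1/12$ one of the two bettors of a stage multiplies her capital by at least $e^R$.
\end{lemma}

\begin{proof}
The reflection $y\mapsto1-y$ preserves $\cB$ and $D$, and it replaces $m^*$ by $1-m^*$. So one of the two bettors faces an alternative with $m^*\leq1/2$, and we follow her.

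Lemma~\ref{lem:learner} remains true with $\hl_j(m\pm)$ in place of $\hl_j(m)$. To see this, apply it along a sequence tending to $m$ from the relevant side. The log-payoffs converge pathwise, because $G_j^*$ is continuous on the closed set of admissible pairs $(\lambda,m)$. The reverse Fatou lemma then preserves the probability bound.

The roots $m^{(1)},m^{(2)},m^{(3)}$ are iid, so they are in nondecreasing order with probability at least $1/6$. The root $\hmm$ is independent of the first learner, the third learner and the final block. Conditioning on $\hmm$, each of the vectors $\hl^{(1)}(\hmm+)$ and $\hl^{(3)}(\hmm-)$ therefore has log-payoff below $R$ with probability at most $1/24$. The log-payoff is concave in the slopes, so a convex combination earns at least the smaller of the two. The probability of success is thus at least $1/6-2/24=1/12$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

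\paragraph{Level-$\alpha$ sequential test.}
Each bettor chooses an element of $\cB$ from past data, so by \eqref{eq:valid} her wealth is a nonnegative supermartingale under $H_0$. We have $\sum_{k\geq1}1/(k\log^2(k+1))<4$ and $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, so the grid bettors start with less than $1/2$ in total. The stage bettors start with $1/2$. Ville's inequality now gives level $\alpha$.

\paragraph{Expected stopping time.}
Put $\Psi(a)=a+J^{3/4}a^{1/4}$. The parameters \eqref{eq:schedule} always satisfy the first two conditions in \eqref{eq:cond}. Since $\ell_k\eps_k^{-3}\leq\eps_0^{-3}\Psi(\ell_k)$, they satisfy the third as soon as
\begin{equation}\label{eq:good}
n_kD\geq C_3\Psi(\ell_k),\qquad\text{where }C_3=2C_1C_2\eps_0^{-3}.
\end{equation}
A bettor who gains a factor $e^{R_k}\geq e^{\ell_k}$ in stage $k$ has wealth at least $1/\alpha$. Different stages use independent data. So if \eqref{eq:good} holds for all $k\geq k_0$, Lemma~\ref{lem:stage} gives
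\begin{equation}\label{eq:geom}
\E[\tau]\leq28\sum_{k\geq1}n_k\Big(\frac{11}{12}\Big)^{(k-k_0)_+}\leq Cn_{k_0},
\end{equation}
because $1.05\cdot\frac{11}{12}<1$.

Let $\bar n=1+\Psi(\ell)/D$, and suppose that $a=1.05^k/\bar n\geq1$. Since $\ell\geq1$, we have $\bar n\leq2\ell(e^e+J/D)$ and so $\log\bar n\leq2e^\ell$. Thus $k\leq42e^\ell(1+\log a)$, which gives $\ell_k\leq C\ell(1+\log a)$ and $\Psi(\ell_k)\leq C(1+\log a)\Psi(\ell)$. On the other hand, $n_kD\geq a\Psi(\ell)$. Therefore \eqref{eq:good} holds whenever $a$ exceeds a numerical constant, and \eqref{eq:geom} yields
\[
\E[\tau]\leq C\Big(1+\frac{\ell+J^{3/4}\ell^{1/4}}D\Big).
\]
If $\ell\leq J$, then $\ell\leq J^{3/4}\ell^{1/4}\leq CJ\log(2+\ell/J)$, and this proves \eqref{eq:main}. If $\ell>J$, then $J\log(2+\ell/J)\leq CJ^{3/4}\ell^{1/4}$, and \eqref{eq:main} follows from Lemma~\ref{lem:grid}.

\paragraph{Power one.}
Under every alternative $\E[\tau]$ is finite, so $\tau<\infty$ almost surely. \qed

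\subsection{Proof of Proposition~\ref{prop:lower}}

For $s\in(0,1/2]$, let $P^s$ assign the laws $\ber(1/2+s)$ and $\ber(1/2-s)$ to $\lfloor J/2\rfloor$ groups each, and $\ber(1/2)$ to any remaining group. Let $Q=\ber(1/2)^{\otimes J}$. The ratio $dP^s/dQ$ is the payoff of the bet with $f_j(y)=\pm2s(2y-1)$ on the shifted groups. By Lemma~\ref{lem:dual}, $D(P^s)=\KL(P^s\|Q)$. This takes every value in $(0,J/3]$ as $s$ varies.

\paragraph{Part (i).}
We may assume that $\E[\tau]<\infty$. Let $Q'$ be any iid null. The event $\{\tau<\infty\}$ has probability one under $P$ and at most $\alpha$ under $Q'$. Wald's identity and the data processing inequality give $\E[\tau]\,\KL(P\|Q')\geq L$. Take the infimum over $Q'$.

\paragraph{Part (ii).}
For $k\geq2$, let $\Pr_k$ correspond to the $P^s$ with $D(P^s)=D_k=1/k!$. Then $\log\log(1/D_k)\sim\log k$. Suppose that $D_k\E_k[\tau]\leq a\log k$ for all large $k$, where $0<a<1-\alpha$. Choose $a/(1-\alpha)<b<b'<1$ and put $t_k=\lfloor b\log k/D_k\rfloor$.

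Markov's inequality gives $\Pr_k(\tau>t_k)\leq a/b$. Since $t_{k-1}D_k\to0$, Pinsker's inequality gives $\Pr_k(\tau\leq t_{k-1})\leq\alpha+o(1)$. So $F_k=\{t_{k-1}<\tau\leq t_k\}$ has $\Pr_k(F_k)\geq c$ for some $c>0$ and all large $k$. Under $\Pr_k$, the log-likelihood ratio against $Q$ at time $t_k$ has mean at most $b\log k$ and variance $O(\log k)$. It is therefore below $b'\log k$ with probability tending to one. Hence $Q(F_k)\geq(c/2)k^{-b'}$ for large $k$. These bounds are not summable, although the $F_k$ are disjoint. This is a contradiction.

\paragraph{Part (iii), upper bound.}
Use the stage bettors with $n_k=\lceil1.05^k(1+\Psi(L)/D_0)\rceil$. Since $L\geq\log2$, we have $\Psi(\ell_k)\leq C(1+\log k)\Psi(L)$. So for $D\geq D_0$, condition \eqref{eq:good} holds for all $k$ beyond a numerical constant. Then \eqref{eq:geom} gives $\E[\tau]\leq C(1+\Psi(L)/D_0)$.

\paragraph{Part (iii), lower bound.}
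We have $\tau\geq1$, and part (i) with $D(P^s)=D_0$ gives the lower bound $L/D_0$. This suffices if $L>J$ or $J<240$. Otherwise put
\[
\eps=\Big(\frac L{16J}\Big)^{1/4}\leq\frac12,\qquad n=\Big\lfloor\frac{\eps J\log2}{8D_0}\Big\rfloor .
\]
Since $\eps J=J^{3/4}L^{1/4}/2$, we may assume that $n\geq1$. It remains to find an alternative with $D\geq D_0$ and $\E[\tau]\geq n/8$.

Put $p=1/(4n)$. Let $\nu(a,b)$ be the law with mass $a$ at $1$, mass $b$ at $0$, and the remaining mass at $1/2$. Draw the laws of the groups independently, in one of two ways:
\begin{itemize}
\item under $\Pr_0$, use $\nu(p,p)$ or $\nu(\eps p,\eps p)$, with probabilities $\frac12,\frac12$;
\item under $\Pr_1$, use $\nu(p,p)$, $\nu(2\eps p,0)$ or $\nu(0,2\eps p)$, with probabilities $\frac12,\frac14,\frac14$.
\end{itemize}
Given the laws, the rounds are iid. Under $\Pr_0$ every mean is $1/2$, so $\Pr_0(\tau\leq n)\leq\alpha$.

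Consider a sequence of $n$ observations from one group, of which exactly $k$ differ from $1/2$. There are $\binom nk2^k$ such sequences. The probabilities of the sequence under $\Pr_0$ and $\Pr_1$ agree if $k\leq1$, and otherwise they differ by at most $\frac12(2\eps p)^k$. Its probability under $\Pr_0$ is at least $\frac12p^k(1-2p)^n\geq p^k/4$. So the chi-squared divergence for one group is at most
\[
\sum_{k\geq2}\binom nk(8\eps^2p)^k\leq\sum_{k\geq2}\frac{(2\eps^2)^k}{k!}\leq4\eps^4 .
\]
The groups are independent. Hence the likelihood ratio of the first $n$ rounds has second moment at most $e^{4J\eps^4}=\alpha^{-1/4}$ under $\Pr_0$. By Cauchy--Schwarz,
\[
\Pr_1(\tau\leq n)\leq\alpha^{3/8}<0.772 .
\]

Under $\Pr_1$, let $K$ be the smaller of the numbers of groups with laws $\nu(2\eps p,0)$ and $\nu(0,2\eps p)$. Chebyshev's inequality gives $\Pr_1(K<J/8)\leq24/J\leq0.1$. Thus $\Pr_1(\tau>n,\ K\geq J/8)>1/8$. Some realization $P$ of the laws therefore has $K\geq J/8$ and $\E_P[\tau]\geq n/8$.

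For this $P$, bet $f_j(y)=2y-1$ on $K$ groups of the first kind, $f_j(y)=1-2y$ on $K$ groups of the second kind, and zero elsewhere. By Lemma~\ref{lem:dual},
\[
D(P)\geq\Phi(f)=4K\eps p\log2\geq\frac{\eps J\log2}{8n}\geq D_0 .\tag*{$\square$}
\]

\end{document}
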